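# Tight Width Bounds for Decision Diagrams of Precedence-Constrained Sequencing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cire and van Hoeve proved that discrepancy precedence constraints with parameter $k$ have an exact multivalued decision diagram (MDD) of width at most $2^{k-1}$. We extend this theorem to every sequencing problem that has only precedence constraints. If the graph of unrelated job pairs has degeneracy $d$, the reduced MDD has width between $d+1$ and $2^d$, and both values occur. More strongly, each layer is at most as large as the corresponding layer for a union of chains determined by $d$ and the Greene–Kleitman shape of the order. We also strengthen their guarantee that a relaxed MDD of width $W$ can represent $\lfloor\log_2W\rfloor$ jobs exactly. For $W\le 2^d$, it can represent a fraction $(1-o(1))(\log_2W)/d$ of all jobs as $W\to\infty$, even with side constraints. This fraction is asymptotically best possible.

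*Key words:* sequencing, precedence constraints, decision diagrams, order ideals, degeneracy

## 1. Introduction

Sequencing problems ask for a best order in which to perform a set of jobs. Cire and van Hoeve (2013) showed that such problems can be solved effectively by storing the feasible orderings, or a superset of them, as the paths of an MDD. The cost of this approach is governed by the width of the diagram, and they gave two guarantees on it.

Their Theorem 3 concerns the *discrepancy* constraints of Balas (1999), in which job $j_a$ precedes job $j_b$ whenever $b\ge a+k$. It bounds the width of the exact MDD by $2^{k-1}$, whatever the number $n$ of jobs. Its proof relies on the special form of these constraints. Their Theorem 1 applies to any instance and gives a relaxed MDD of width $W$ in which $\lfloor\log_2W\rfloor$ jobs occur exactly once on every path. That number does not grow with $n$.

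We improve both guarantees. Let $d$ be the degeneracy of the graph that joins two jobs when neither must precede the other, and let $\omega$ be the largest number of pairwise unrelated jobs. Discrepancy constraints have $d=k-1$ and $\omega=k$.

Our main result, Theorem 1, is a sharp bound on every layer of the reduced MDD for an arbitrary precedence relation without further constraints. For $d\ge1$, together with a lower bound, it gives

$$d+1\;\le\;\text{width}\;\le\;\Big(1+\frac d{\omega-1}\Big)^{\omega-1}\;\le\;2^d .$$

Thus the bound $2^{k-1}$ holds for all orders of degeneracy $k-1$, and the discrepancy order is a worst case among them in every layer. For fixed $\omega$, the width is polynomial in $d$ and independent of $n$.

Our second result, Theorem 3, concerns relaxed MDDs and allows side constraints. For $d\ge1$ and $W\le2^d$, it multiplies the guarantee $\lfloor\log_2W\rfloor$ by $\max\{1,n/(8d)\}$. It also determines the optimal leading constant for large $W$.

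Section 2 discusses earlier work. Sections 3 and 4 fix the problem and its MDD. Section 5 treats exact MDDs, Section 6 treats relaxed MDDs, and Section 7 concludes.

## 2. Related Work

Relaxed MDDs are due to Andersen et al. (2007); see Castro et al. (2022) for a survey. The sequencing diagrams of Cire and van Hoeve (2013) have since been used in stronger solvers and propagators, for example by Rudich et al. (2022) and Guichard et al. (2026). We are not aware of an earlier strengthening of the two width guarantees.

The nodes of the exact MDD are the order ideals, which are the states of classical dynamic programs for sequencing (Lawler 1979, Steiner 1990). Their number is usually bounded by partitioning the jobs into chains of sizes $\kappa_i$, which gives $\prod_i(\kappa_i+1)$. For a minimum partition this is at most $(1+n/\omega)^\omega$. Recent uses of this bound include Beisegel et al. (2024) and Oka (2026).

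Ideals also correspond to cliques of the incomparability graph, and a graph of degeneracy $d$ has at most $2^d(n-d+1)$ cliques (Wood 2007, Proposition 2). This controls the average layer but not the largest one. Theorem 1 implies both counts of ideals and holds layer by layer. As in the clique count, its proof branches on a vertex of small degree.

The treewidth and pathwidth of the incomparability graph serve as parameters for ordering problems in Eiben et al. (2019) and Arrighi et al. (2020). Degeneracy never exceeds either, and Example 2 shows that it can be smaller.

The shape of a partial order comes from Greene and Kleitman (1976) and Greene (1976). The result closest in spirit to Theorem 1 is that of Bochkov and Petrov (2021), who bound the number of linear extensions in terms of this shape. We use its description by nilpotent matrices, due to Saks (1980) and Gansner (1981). The idea of comparing the shapes of an order and a suborder through these matrices is Gansner's; see Britz and Fomin (2001).

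## 3. Problem Definition

Let $P=(\mathcal J,\ll)$ be a partial order on a set $\mathcal J$ of $n$ jobs. An ordering of $\mathcal J$ is *feasible* if it places $j$ before $j'$ whenever $j\ll j'$. Side constraints, such as time windows, are allowed only where we say so. Logarithms have base 2.

A *chain* is a set of pairwise related jobs, and an *antichain* is a set of pairwise unrelated jobs. The largest antichain has size $\omega$. We write ${\downarrow}j$ for $j$ together with its predecessors, and ${\uparrow}j$ for $j$ together with its successors. An *ideal* is a set $I$ such that ${\downarrow}j\subseteq I$ for all $j\in I$. An ideal is determined by its maximal jobs, and this is a bijection between ideals and antichains.

The *incomparability graph* $G$ joins unrelated jobs. The *degeneracy* $d$ of $P$ is the least integer $d\ge0$ such that every nonempty induced subgraph of $G$ has a vertex of degree at most $d$.

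A *partition* $\alpha$ is a finite multiset of nonnegative integers $\alpha_1\ge\alpha_2\ge\cdots$, with zeros ignored. Its sum is $|\alpha|$, and $\cup$ denotes multiset union. For integers $p\ge0$ put

$$\alpha(p)=\sum_i\min\{p,\alpha_i\}.$$

We write $\alpha\preceq\beta$ if $\alpha(p)\le\beta(p)$ for all $p$.

We use two published results, both proved in Britz and Fomin (2001, Theorems 2.1 and 6.1).

- *Greene's theorem.* There is a partition $\lambda$ of $n$, the *shape* of $P$, such that $\lambda_1+\dots+\lambda_i$ is the largest size of a union of $i$ chains and $\lambda(p)$ is the largest size of a union of $p$ antichains. In particular, $\lambda$ has $\omega$ parts and $\omega$ chains cover $\mathcal J$.
- *The Saks–Gansner theorem.* Call a complex matrix $A$ *generic* for $P$ if its entries $A_{jj'}$ with $j\ll j'$ are algebraically independent over $\mathbb Q$ and all other entries are zero. Such a matrix is nilpotent, and its Jordan blocks have sizes $\lambda_1,\lambda_2,\dots$. Hence $\dim\ker A^p=\lambda(p)$.

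## 4. MDD Representation

An MDD has layers $L_1,\dots,L_{n+1}$, where $L_1$ contains only the root and $L_{n+1}$ only the terminal. Arcs join consecutive layers and are labeled with jobs. The *width* is $\max_i|L_i|$. The MDD is *exact* if its root–terminal paths spell precisely the feasible orderings, and *relaxed* if they spell a superset of them. In the *reduced* exact MDD $\mathcal M$, two feasible prefixes end at the same node if and only if they have the same completions.

The following correspondence is standard.

**LEMMA 1.** *The nodes in layer $L_{m+1}$ of $\mathcal M$ correspond bijectively to the ideals of size $m$.*

*Proof.* The job sets of feasible prefixes are exactly the ideals. The completions of a prefix with job set $I$ are the feasible orderings of $\mathcal J\setminus I$. They depend only on $I$, and they determine $I$. □

We record the layer sizes in the polynomial

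$$f_P=\sum_m|L_{m+1}|\,q^m=\sum_{I\text{ ideal}}q^{|I|}.$$

Inequalities between polynomials are coefficientwise. Put $\langle u\rangle=1+q+\dots+q^u$, with $\langle-1\rangle=0$, and $h_\alpha=\prod_i\langle\alpha_i\rangle$. Then $h_\alpha$ gives the layer sizes for mutually unrelated chains of sizes $\alpha_i$. It satisfies $q^{|\alpha|}h_\alpha(1/q)=h_\alpha(q)$.

**LEMMA 2.** *If $\alpha\preceq\beta$, then $h_\alpha\le h_\beta$ and $q^{|\beta|-|\alpha|}h_\alpha\le h_\beta$.*

*Proof.* Let $g=|\beta|-|\alpha|\ge0$, and obtain $\alpha'$ by adding $g$ to $\alpha_1$. Both $h_\alpha$ and $q^gh_\alpha$ are at most $h_{\alpha'}$.

We have $\alpha'\preceq\beta$. Indeed, $\alpha'(p)=\alpha(p)$ for $p\le\alpha_1$. Beyond that point $\alpha'(p)$ grows by one per step until it reaches $|\beta|$, whereas $\beta(p)$ grows by at least one per step until it reaches $|\beta|$.

For partitions of equal sum, $\alpha'\preceq\beta$ says that $\alpha'$ majorizes $\beta$, since conjugation reverses majorization. Hence $\beta$ arises from $\alpha'$ by repeatedly replacing two parts $u>v\ge0$ by $u-1$ and $v+1$ (Macdonald 1995, Section I.1). No coefficient decreases in such a step, because

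$$\langle u-1\rangle\langle v+1\rangle-\langle u\rangle\langle v\rangle=q^{v+1}\langle u-v-2\rangle. \tag{1}$$

Therefore $h_{\alpha'}\le h_\beta$. □

## 5. Encoding Size for Arbitrary Precedence Relations

We first define the extremal instance. Observe that $d\le n-\lambda_1$: a nonempty set of jobs either meets a fixed longest chain, whose jobs have degree at most $n-\lambda_1$, or has at most $n-\lambda_1$ members.

Starting from $(\lambda_2,\lambda_3,\dots)$, repeatedly lower a largest part by one until the sum is $d$. Call the result $\mu$. The *compressed shape* of $P$ is

$$\nu=\mu\cup(n-d).$$

**THEOREM 1.** *For every precedence order $P$, the layer sizes of the reduced MDD satisfy*

$$f_P\;\le\;h_\nu=\langle n-d\rangle\prod_i\langle\mu_i\rangle .$$

Put $t=\mu_1$, with $t=0$ if $d=0$. The partition $\nu$ arises from $\lambda$ by moving units to the largest part. A part is lowered only while it is at least $t$, so it ends at $t-1$ or more. Consequently,

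$$\nu\preceq\lambda,\qquad \nu_1=n-d\ge\lambda_1\ge t,\qquad \lambda(p)=\mu(p)+p\quad\text{for }p<t, \tag{2}$$

and every part of $\lambda$ smaller than $t$ is a part of $\mu$.

The proof of Theorem 1 divides the ideals according to whether they contain a chosen job. We prepare it with two lemmas.

### 5.1. Splitting on a job

The first lemma shows that splitting on any job is dominated by cutting a single part of the shape in two.

**LEMMA 3.** *Let $x$ be a job. Let $P_0$ and $P_1$ be the orders induced on $\mathcal J\setminus{\uparrow}x$ and $\mathcal J\setminus{\downarrow}x$, with shapes $\lambda^0$ and $\lambda^1$. There are integers $t_0,t_1\ge0$ such that $\ell=t_0+t_1+1$ is a part of $\lambda$ and*

$$\lambda^i(p)\le\lambda(p)-\min\{p,\ell\}+\min\{p,t_i\}\qquad(i=0,1;\ p\ge0). \tag{3}$$

*Proof.* Let $A$ be generic for $P$. Let $e$ be the unit vector of $x$, and let $\varphi$ be the functional that returns the $x$-coordinate. Take a Jordan basis of $A$, and write $v^*$ for the member of the dual basis that corresponds to $v$. Since

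$$1=\varphi(e)=\sum_v v^*(e)\,\varphi(v),$$

some basis vector $v$ has both $\varphi(v)\ne0$ and $v^*(e)\ne0$. Let its block be $v_0,\dots,v_{\ell-1}$, where $Av_0=0$ and $Av_j=v_{j-1}$. Define $t_0$ by $v=v_{t_0}$, and put $t_1=\ell-1-t_0$.

Fix $p$ and let $c=\min\{p,\ell\}-\min\{p,t_0\}$. The jobs of $P_0$ form an ideal, so their unit vectors span an $A$-invariant subspace $V_0$. The restriction of $A$ to $V_0$ is generic for $P_0$. Hence

$$\lambda^0(p)=\dim(V_0\cap\ker A^p),$$

which gives (3) for $i=0$ if $c=0$.

Suppose $c>0$. Then $t_0+c=\min\{p,\ell\}$, so $v_{t_0+c-1}\in\ker A^p$. The functional $\varphi A^{c-1}$ takes the nonzero value $\varphi(v)$ on this vector. The nonzero iterates of a vector under a nilpotent map are linearly independent. Applying this in the dual of $\ker A^p$ shows that $\varphi,\varphi A,\dots,\varphi A^{c-1}$ are linearly independent on $\ker A^p$. They all vanish on $V_0$, so $\lambda^0(p)\le\lambda(p)-c$.

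For $i=1$, repeat the argument with $A^{\mathsf T}$, which is generic for the reversed order. The dual basis, with each block reversed, is a Jordan basis of $A^{\mathsf T}$. In it, $v^*$ has index $t_1$ and nonzero $x$-coordinate $v^*(e)$. Reversal does not change shapes, so (3) follows. □

The second lemma is needed when the part that is cut is smaller than $t$.

**LEMMA 4.** *Let $t_0,t_1\ge0$ and $t$ be integers with $\ell=t_0+t_1+1<t$. Let $\sigma$ and $\alpha$ be partitions such that $\sigma_1\le t$, $|\alpha|-\alpha_1\le|\sigma|+\ell$, and*

$$\alpha(p)\le\sigma(p)+\min\{p,t_0\}+p\qquad\text{for }p<t. \tag{4}$$

*Then, with $u=\max\{t,\ |\alpha|-|\sigma|-t_0\}$,*

$$h_\alpha\le h_\sigma\big(\langle t_0\rangle\langle u\rangle+q^{t_0+1}\langle t_1\rangle\langle u-t-1\rangle\big).$$

*Proof.* Let $i=|\alpha|-\alpha_1-|\sigma|$, so that $i\le\ell$. Keeping $|\alpha|$ fixed, we prove by induction on $i$ that

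$$h_\alpha\le h_\sigma\Big(\langle t_0\rangle\langle u\rangle+\sum_{j=t_0+1}^{i}q^j\langle u-t-1\rangle\Big). \tag{5}$$

This suffices, because $\sum_{j=t_0+1}^{\ell}q^j=q^{t_0+1}\langle t_1\rangle$.

Suppose $i\le t_0$. Then $\alpha\preceq\sigma\cup(t_0,u)$. For $p<t$ this is (4), and for $p\ge t$ it follows from

$$\alpha(p)\le\min\{|\sigma|+i+p,\ |\alpha|\}\le|\sigma|+t_0+\min\{p,u\}.$$

Lemma 2 now gives (5).

Suppose $i>t_0$, and let $v=\alpha_2$. Since $\alpha(v)=|\sigma|+i+v$, condition (4) forces $v\ge t$. Let $\rho$ be $\alpha$ without its two largest parts, and let $\tilde\alpha=\rho\cup(\alpha_1+1,v-1)$. Then $\tilde\alpha\preceq\alpha$, so the induction hypothesis applies to $\tilde\alpha$ with $i-1$ in place of $i$. By (1),

$$h_\alpha-h_{\tilde\alpha}=q^vh_\rho\,\langle\alpha_1-v\rangle .$$

We have $|\rho|=|\sigma|+i-v<|\sigma|$, and $\rho(p)=\alpha(p)-2p\le\sigma(p)$ for $p<t$. As $\sigma(p)=|\sigma|$ for $p\ge t$, it follows that $\rho\preceq\sigma$. Lemma 2 gives $q^{v-i}h_\rho\le h_\sigma$. Moreover,

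$$\alpha_1-v=|\alpha|-|\sigma|-i-v\le u-t-1.$$

Thus $h_\alpha-h_{\tilde\alpha}\le h_\sigma\,q^i\langle u-t-1\rangle$, which proves (5). □

### 5.2. Bounding the layers

*Proof of Theorem 1.* We use induction on $n$. For $n=0$ both sides equal 1. For $n\ge1$, choose a job $x$ of degree $s\le d$ in $G$, and take $P_0,P_1,t_0,t_1,\ell$ from Lemma 3. Let $P_i$ have $n_i$ jobs and compressed shape $\alpha^i$. Put $R=n-d$.

The ideals that omit $x$ are the ideals of $P_0$. Those that contain $x$ are the unions of ${\downarrow}x$ with an ideal of $P_1$. By induction,

$$f_P=f_{P_0}+q^{n-n_1}f_{P_1}\le h_{\alpha^0}+q^{n-n_1}h_{\alpha^1}. \tag{6}$$

Counting jobs, and taking $p$ large in (3), we obtain

$$n_0+n_1=n-1+s\le n-1+d,\qquad n_i\le n-\ell+t_i. \tag{7}$$

Each $P_i$ has degeneracy at most $d$. By (2) applied to $P_i$, we have $\alpha^i\preceq\lambda^i$ and

$$|\alpha^i|-\alpha^i_1\le d. \tag{8}$$

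Combining $\alpha^i\preceq\lambda^i$ with (3), and with (2) for $P$, gives

$$\alpha^i(p)\le\mu(p)+p-\min\{p,\ell\}+\min\{p,t_i\}\qquad\text{for }p<t. \tag{9}$$

*Case 1: $\ell\ge t$.* Put $u_i=\max\{t_i,\ n_i-d\}$. Then $\alpha^i\preceq\mu\cup(u_i)$. For $p<t$ this follows from (9). For $p\ge t$, inequality (8) gives

$$\alpha^i(p)\le\min\{d+p,\ n_i\}\le\mu(p)+\min\{p,u_i\}.$$

Next, $u_0+u_1+1\le R$. Indeed, $t_0+t_1+1=\ell\le\lambda_1\le R$, and by (7) each of

$$t_0+(n_1-d)+1,\qquad (n_0-d)+t_1+1,\qquad (n_0-d)+(n_1-d)+1$$

is at most $R$. The two inequalities of Lemma 2 now turn (6) into

$$f_P\le h_\mu\big(\langle u_0\rangle+q^{R-u_1}\langle u_1\rangle\big)\le h_\mu\langle R\rangle=h_\nu .$$

*Case 2: $\ell<t$.* Now $\ell$ is a part of $\mu$. Write $\mu=\sigma\cup(\ell)$, so that $|\sigma|=d-\ell$, and put $u_i=\max\{t,\ n_i-|\sigma|-t_i\}$. We claim that

$$u_0\le R,\qquad u_1\le R,\qquad u_0+u_1\le R+t. \tag{10}$$

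The first two inequalities follow from (2) and (7). They imply the third if some $u_i$ equals $t$. Otherwise, (7) gives

$$u_0+u_1=n_0+n_1-2(d-\ell)-(\ell-1)\le R+\ell<R+t.$$

By (8) and (9), Lemma 4 applies to $\alpha^0$. It also applies to $\alpha^1$ with $t_0$ and $t_1$ exchanged. Thus

$$h_{\alpha^0}\le h_\sigma\big(\langle t_0\rangle\langle u_0\rangle+q^{t_0+1}\langle t_1\rangle\langle u_0-t-1\rangle\big),$$

$$h_{\alpha^1}\le h_\sigma\big(\langle t_1\rangle\langle u_1\rangle+q^{t_1+1}\langle t_0\rangle\langle u_1-t-1\rangle\big).$$

In the second inequality, replace $q$ by $1/q$ and multiply by $q^n$, where $n=|\sigma|+\ell+R$. Its left side becomes $q^{n-n_1}h_{\alpha^1}$. Adding the first inequality and using (6), we find

$$f_P\le h_\sigma\big(\langle t_0\rangle F_0+q^{t_0+1}\langle t_1\rangle F_1\big),$$

where

$$F_0=\langle u_0\rangle+q^{R+t+1-u_1}\langle u_1-t-1\rangle,\qquad F_1=\langle u_0-t-1\rangle+q^{R-u_1}\langle u_1\rangle .$$

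By (10), each $F_i$ is the sum of an initial and a final segment of $\langle R\rangle$ that do not overlap. Hence $F_i\le\langle R\rangle$. Since $\langle t_0\rangle+q^{t_0+1}\langle t_1\rangle=\langle\ell\rangle$, we conclude that $f_P\le h_\sigma\langle\ell\rangle\langle R\rangle=h_\nu$. □

Theorem 1 is sharp in all layers at once.

**COROLLARY 1.** *Let $P$ have degeneracy $d$, shape $\lambda$ and compressed shape $\nu$. Among all orders on $n$ jobs with degeneracy at most $d$ and shape $\preceq\lambda$, the union of mutually unrelated chains of sizes $\nu_i$ maximizes every layer of the reduced MDD.*

*Proof.* That union has shape $\nu\preceq\lambda$ and degeneracy $n-\nu_1=d$, so it belongs to the class. From (2) we get $\nu(p)=\min\{\lambda(p),p+d\}$ for all $p$. The same formula holds for every order, so each order in the class has compressed shape $\preceq\nu$. Apply Theorem 1 and Lemma 2. □

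If $\kappa$ lists the sizes in any partition of $\mathcal J$ into chains, then $\lambda\preceq\kappa$, because a chain meets an antichain at most once. Hence $f_P\le h_\nu\le h_\lambda\le h_\kappa$. In particular, $P$ has at most $\prod_i(\lambda_i+1)$ ideals, even when no chain partition has sizes $\lambda_i$.

### 5.3. Bounding the width

For $d,r\ge1$, let $B(d,r)$ be the maximum of $\prod_{i=1}^r(b_i+1)$ over nonnegative integers $b_i$ with sum at most $d$. It is attained when the $b_i$ sum to $d$ and differ by at most one. Clearly $B(d,r)\le\min\{2^d,(1+d/r)^r\}$.

**THEOREM 2.** *For every precedence order with $d\ge1$,*

$$d+1\;\le\;\operatorname{width}(\mathcal M)\;\le\;\prod_i(\mu_i+1)\;\le\;B(d,\omega-1).$$

*For all $d$, $\omega$ and $n$ with $2\le\omega\le d+1$ and $n\ge2d$, some order with these parameters attains $B(d,\omega-1)$. Every order with $\omega=2$ has MDD width exactly $d+1$.*

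*Proof.* Every coefficient of $\langle n-d\rangle h_\mu$ is at most $h_\mu(1)=\prod_i(\mu_i+1)$. The partition $\mu$ has sum $d$ and at most $\omega-1$ parts. This proves the upper bounds.

If $n\ge2d$, the coefficient of $q^d$ equals $h_\mu(1)$. So the bound is attained by one chain of $n-d$ jobs and $\omega-1$ chains of nearly equal sizes with $d$ jobs in total, all mutually unrelated.

For the lower bound, choose a set $Q$ of jobs that induces a subgraph of minimum degree $d$. Let $x\in Q$ maximize $|{\downarrow}x|$, computed in $P$, and put $m=|{\downarrow}x|$. Each neighbor $y\in Q$ of $x$ satisfies $|{\downarrow}y|\le m<|{\downarrow}y\cup{\downarrow}x|$. Hence there is an ideal $I_y$ of size $m$ with

$${\downarrow}y\subseteq I_y\subseteq{\downarrow}y\cup{\downarrow}x.$$

The set $I_y\setminus{\downarrow}x$ has $y$ as its greatest element. Therefore ${\downarrow}x$ and the $I_y$ are at least $d+1$ distinct ideals of size $m$. The last assertion follows from $B(d,1)=d+1$. □

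**EXAMPLE 1.** For discrepancy constraints with $2\le k\le n$, we have $d=k-1$ and $\mu=(1,\dots,1)$. There are $2^{k-1}$ antichains among the first $k-1$ jobs, and $2^{k-1}$ more with each later job as the member of largest index. The total equals $h_\nu(1)$, so Theorem 1 forces

$$f_P=(1+q)^{k-1}\langle n-k+1\rangle .$$

By Theorem 1 and Lemma 2, no order on $n$ jobs with degeneracy $k-1$ exceeds this in any layer. We also recover Theorem 3 of Cire and van Hoeve (2013), and see that the width equals $2^{k-1}$ precisely when $n\ge2k-2$.

Now suppose the jobs are also divided into four queues, each served in index order. For $k=31$, the width is at most $B(30,3)=1331$, compared with $2^{30}$. □

**EXAMPLE 2.** Take antichains $A,A'$ of $c$ jobs each and chains $X,C$ of $2c$ jobs each. Let $A\ll X\ll A'$, and let $C$ be unrelated to all other jobs. Deleting $X$, then $C$, then the rest shows that $d\le2c$. The complete bipartite graph between $X$ and $C$ shows that $d=2c$. Since $\omega=c+1$, the MDD has width at most $3^c$.

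Contracting a perfect matching between $X$ and $C$ produces, together with $A$, a clique on $3c$ vertices. So $G$ has treewidth and pathwidth at least $3c-1$, and $2^{\text{pathwidth}}\ge8^c/2$. These bounds are unchanged when any number of copies are placed in series. □

## 6. Refinement

A relaxed MDD is *exact on* $S\subseteq\mathcal J$ if each job of $S$ occurs exactly once on every root–terminal path. To express priorities, we give the jobs nonnegative weights and write $w(S)$ for the total weight of $S$.

**THEOREM 3.** *For every $\varepsilon\in(0,1)$ there is a constant $K$ with the following property. Consider a sequencing problem with arbitrary side constraints whose precedence order has degeneracy $d\ge1$. Let $B=B(d,\omega-1)$, and let $W$ be a positive integer. In each of the following cases, some relaxed MDD of width at most $W$ is exact on a set $S$ with $w(S)\ge\theta\,w(\mathcal J)$:*

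*(a) $\theta=\min\Big\{1,\dfrac{\lfloor\log W\rfloor}{\min\{n,8d\}}\Big\}$, for every $W$;*

*(b) $\theta=(1-\varepsilon)\dfrac{\log W}{d}$, if $2^K\le W\le2^d$;*

*(c) $\theta=(1-\varepsilon)\dfrac{\log W}{\log B}$, if $(d+1)^K\le W\le B$.*

With unit weights, part (a) contains Theorem 1 of Cire and van Hoeve (2013). For $W\ge B$, Theorem 2 allows $S=\mathcal J$.

The proof needs two lemmas. A *trace at $m$* is a set $I\cap S$, where $I$ is an ideal of size $m$. Let $T(S)$ be the largest number of traces at any one $m$.

**LEMMA 5.** *Some relaxed MDD of width $T(S)$ is exact on $S$, whatever the side constraints. Without side constraints, no relaxed MDD of smaller width is exact on $S$.*

*Proof.* Take the traces at $m$ as the nodes of $L_{m+1}$. Whenever $I$ and $I\cup\{j\}$ are ideals of sizes $m$ and $m+1$, join their traces by an arc labeled $j$, omitting duplicates. Every feasible ordering is then a path. Along any path, the trace grows from $\emptyset$ to $S$. An arc labeled $j\in S$ adds $j$, which was absent, and the other arcs change nothing. So the MDD is exact on $S$.

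Conversely, without side constraints every ideal is the job set of a feasible prefix. Suppose two such prefixes with different traces end at the same node. Appending a completion of one to the other gives a path on which some job of $S$ is repeated or missing. □

Call a job $j$ *open at $m$* if it belongs to some but not all ideals of size $m$. Equivalently,

$$|{\downarrow}j|\le m\le n-|{\uparrow}j|. \tag{11}$$

A trace at $m$ is determined by its open jobs.

**LEMMA 6.** *At most $8d$ jobs are open at any $m$.*

*Proof.* Fix an ordering that respects $P$, and let $I_0$ consist of its first $m$ jobs. Reversing $P$ and replacing $m$ by $n-m$ if necessary, assume that at least half of the open jobs lie outside $I_0$. List these as $y_1,\dots,y_c$ in the fixed ordering.

Choose an ideal $I$ of size $m$ that contains $y_i$. At least $i$ members of $I_0\cup\{y_1,\dots,y_i\}$ lie outside $I$. Each of them is open, is placed before $y_i$, and is not a predecessor of $y_i$. Each is therefore adjacent to $y_i$ in $G$.

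Thus the open jobs span at least $c(c+1)/2$ edges. There are at most $2c$ open jobs, so by degeneracy they span at most $2cd$ edges. Hence $c\le4d$. □

*Proof of Theorem 3.* By Lemma 5, it suffices to find a set $S$ of the required weight with $T(S)\le W$.

For (a), let $u=\min\{n,8d\}$. No integer lies in more than $u$ of the intervals (11). Coloring the intervals greedily by left endpoint gives $u$ classes, each with at most one job open at any $m$. Jobs with an empty interval are colored arbitrarily. Let $S$ be the union of the $\min\{u,\lfloor\log W\rfloor\}$ heaviest classes. At most $\lfloor\log W\rfloor$ jobs of $S$ are open at any $m$, so $T(S)\le W$.

For (b) and (c), we use the standard method of sampling and alteration. List the jobs so that each job $x$ has a set $N(x)$ of at most $d$ earlier neighbors in $G$. Partition $\mathcal J$ into chains, called *blocks*, as follows.

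- For (b), the blocks are single jobs. Put $\Lambda=d$ and $\gamma=1$.
- For (c), the blocks are $\omega$ chains. Put $\Lambda=\log B$ and $\gamma=\log(d+1)$.

The block of $x$ does not meet $N(x)$. In both cases, therefore,

$$\sum_{\text{blocks }C}\log(1+|C\cap N(x)|)\le\Lambda, \tag{12}$$

and each term is at most $\gamma$. Put $z=\log W$, so that $K\gamma\le z\le\Lambda$.

Sample the blocks independently, each with probability $\eta=(1-\varepsilon/2)z/\Lambda$. Let $Y_x$ be the sum in (12) restricted to sampled blocks. Let $Z_x$ be the number of sampled jobs that are open at $|{\downarrow}x|$. Define $S$ as the set of sampled jobs $x$ such that

$$Y_x\le(1-\varepsilon/4)z\qquad\text{and}\qquad Z_x+1\le W^{\varepsilon/4}. \tag{13}$$

We first check that $T(S)\le W$ for every outcome. Let $S_m$ be the set of jobs of $S$ that are open at $m$. If it is empty, there is one trace at $m$. Otherwise, choose $y\in S_m$ with $|{\downarrow}y|$ largest. By (11), all of $S_m$ is open at $|{\downarrow}y|$, so $|S_m|\le Z_y\le W^{\varepsilon/4}-1$.

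The open part of a trace is an ideal of $S_m$, so it suffices to count the antichains of $S_m$. An antichain whose last listed job is $x$ has its other jobs in $N(x)$, with at most one in each sampled block. There are at most $2^{Y_x}$ such antichains. Including the empty antichain, the number of traces at $m$ is at most

$$1+(W^{\varepsilon/4}-1)\,W^{1-\varepsilon/4}\le W .$$

We now estimate the weight of $S$. Condition on the event that $x$ is sampled. This does not affect $Y_x$, which has mean at most $(1-\varepsilon/2)z$ and variance at most $\gamma z$. By Chebyshev's inequality, the first condition in (13) fails with probability at most

$$\frac{16\gamma}{\varepsilon^2z}\le\frac{16}{\varepsilon^2K}.$$

In case (b), Lemma 6 bounds the conditional mean of $Z_x+1$ by $2+8d\eta\le2+8z$. By Markov's inequality, the second condition fails with probability at most $(2+8z)2^{-\varepsilon z/4}$, where $z\ge K$. In case (c), it never fails once $K\ge16/\varepsilon$, because $Z_x+1\le8d+1\le(d+1)^4$.

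For $K$ large enough in terms of $\varepsilon$ alone, the total failure probability is thus at most $\varepsilon/2$. Each job then belongs to $S$ with probability at least $(1-\varepsilon/2)\eta\ge(1-\varepsilon)z/\Lambda=\theta$. Some outcome has $w(S)\ge\theta\,w(\mathcal J)$. □

The leading constants in (b) and (c) cannot be improved.

**THEOREM 4.** *For every $\varepsilon>0$ there is a constant $K$ such that the following hold for all $d\ge1$, without side constraints.*

*(i) For discrepancy constraints with $k=d+1$ dividing $n$, every relaxed MDD of width at most $W$ that is exact on $S$ satisfies $|S|\le(1+\varepsilon)\,n\log W/(d+1)$, provided $W\ge2^K$.*

*(ii) For each $\omega$ with $2\le\omega\le d+1$, there is an order with parameters $d$ and $\omega$, and with positive weights, for which every relaxed MDD of width at most $W$ that is exact on $S$ satisfies $w(S)\le(1+\varepsilon)\,w(\mathcal J)\log W/\log B(d,\omega-1)$, provided $W\ge(d+1)^K$.*

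*Proof.* In both parts, $T(S)\le W$ by Lemma 5.

(i) Divide the jobs into $n/k$ groups of $k$ consecutive jobs. Any subset of a group, together with all earlier groups, is an ideal. If a group contains $s$ jobs of $S$, then

$$W\ge\binom{s}{\lfloor s/2\rfloor}\ge\frac{2^s}{s+1}.$$

For large $K$ this implies $s\le(1+\varepsilon)\log W$. Summing over the groups proves (i).

(ii) Let $b_1\ge\dots\ge b_{\omega-1}\ge1$ be nearly equal integers with sum $d$. Take mutually unrelated chains of these sizes, and one more chain of size $b_1$. This order has degeneracy $d$ and at most $2d$ jobs. Give weight $\log(b+1)/b$ to each job in a chain of size $b$. Then $w(\mathcal J)\ge\log B(d,\omega-1)$.

Suppose $S$ has $s_i$ jobs in the $i$-th chain. Concavity of the logarithm gives $w(S)\le\sum_i\log(s_i+1)$. Each of the $\prod_i(s_i+1)$ ideals of $S$ is a trace at one of at most $2d+1$ values of $m$. Therefore

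$$w(S)\le\log\big((2d+1)W\big)\le(1+2/K)\log W,$$

and $K\ge2/\varepsilon$ suffices. □

## 7. Conclusion

The bound $2^{k-1}$ for discrepancy constraints is one case of an extremal theorem for all precedence orders. Under given bounds on degeneracy and shape, a single union of chains maximizes every layer of the reduced MDD. In particular, a family of problems with only precedence constraints has exact MDDs of bounded width if and only if it has bounded degeneracy. For relaxed MDDs, we determined asymptotically the fraction of jobs, or of priority weight, that can always be represented exactly, for the ranges of $W$ in Theorem 3(b) and (c).

These results concern the size of the diagrams. They do not improve the running time of Balas's algorithm on discrepancy constraints, and Theorems 1 and 2 do not cover time windows. It remains open whether Theorem 3(c) holds under the weaker condition $W\ge(2+d/\omega)^K$.
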